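# A SHORT CONVERGENCE PROOF FOR MULTI-DIRECTIONAL PARALLEL QUASI-NEWTON ALGORITHMS ON UNIFORMLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the convergence theorems of Xu and Yang for four multi-directional parallel quasi-Newton algorithms. These algorithms make Wolfe line searches along a main BFGS or modified BFGS direction and along several trial directions, and accept the lowest point that passes an angle test. They converge linearly when the objective is twice continuously differentiable and uniformly convex on a convex initial level set. They converge superlinearly if, in addition, the Hessian is Lipschitz continuous at the minimizer and unit steps are tried first. A telescoping sum shows that the main direction approaches the Newton direction whether or not it is selected. The convergence proof therefore needs no estimate of the trial matrices and allows arbitrary trial directions. For bounded Broyden parameters, the known assertions about the trial matrices follow afterwards from one formula.

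*Mathematics subject classification:* 65K05, 90C53.

*Key words:* Unconstrained minimization, Parallel quasi-Newton method, BFGS update, Global convergence, Superlinear convergence.

## 1. Introduction

We consider the problem

$$\min\ f(x),\qquad x\in R^n, \tag{1.1}$$

for a twice continuously differentiable function $f$ with gradient $g$ and Hessian $G$. For iterates $x_k$, write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A quasi-Newton method searches along $-B_k^{-1}g_k$ and then revises the symmetric matrix $B_k$. The revision is often taken from the Broyden family

$$B_{k+1}(\phi)=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi\,(s_k^TB_ks_k)u_ku_k^T,\qquad u_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}, \tag{1.2}$$

which contains the BFGS update ($\phi=0$) and the symmetric rank one (SR1) update. The modified BFGS update of Zhang and Xu [14], with a safeguard $\omega\in(0,1)$, is the BFGS update with $\tau_ky_k$ in place of $y_k$, where

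$$\tau_k=\max\Big\{\omega,\ 1+\frac{\theta_k}{s_k^Ty_k}\Big\},\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{1.3}$$

The global theory of the BFGS method with Wolfe searches on convex functions begins with Powell [10]. Byrd and Nocedal in [2] combined his trace and determinant estimates in the function

$$\psi(B)=\operatorname{tr}B-\ln\det B, \tag{1.4}$$

which they applied once for the linear rate and again for the superlinear rate. Jin, Jiang and Mokhtari in [6], and Ding, Jin, Yang and Zhou in [5], obtain explicit rates from $\psi$ by averaging over the iterations, a device that goes back to [10] and [3]. An in [1] gives a short local proof for a related method, in which the increase of $\psi$ is bounded by the square of the secant error. These convergence proofs use the fact that the step in the update is parallel to the quasi-Newton direction.

That fact is lost in the multi-directional algorithms of Phua [8] (see also [9]), where $B_k$ may be updated along a step that another matrix produced. Xu and Yang in [13] proved global and superlinear convergence for four such algorithms, and theirs is the only proof known to us. It uses the theorem of [2] that counts "good" iterates, and then a second, rescaled analysis of $\psi$. It transfers the resulting Dennis–Moré condition from $B_k$ to the selected trial matrix by estimating $u_k$, and ends with the theorem of Dennis and Moré [4, Theorem 6.4]. The methods of [1, 5, 6] can shorten the first two stages, but they leave the transfer, which is the difficulty particular to these algorithms.

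Our purpose is to give a proof that needs no transfer. We observe that the vectors

$$[B_k-G(x^*)](x_k-x^*),$$

where $x^*$ is the minimizer, have increments $o(\|x_k-x^*\|)$. By geometric convergence, the vectors themselves are $o(\|x_k-x^*\|)$. So the main direction already gives a superlinear step, and the accepted point is at least as low. We have not seen this argument elsewhere. It also shows that superlinear convergence does not require the restriction placed on the Broyden parameters in [13].

The other ingredients are adapted from the works above. We write the identity of Byrd and Nocedal in a symmetric form, so that every estimate of its terms is an instance of $\ln t\le t-1$. This one identity serves both rates and all four algorithms. No convergence theorem is quoted.

Section 2 states the algorithms. Section 3 proves Theorems 3.2, 3.3 and 4.3 of [13], under uniform convexity. Section 4 proves Theorems 5.3 and 5.4 of [13], under the further hypotheses stated there. Section 5 contains concluding remarks. Norms are Euclidean or spectral, and $\cos(a,b)=a^Tb/(\|a\|\|b\|)$.

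## 2. The Algorithms

Fix $\rho\in(0,1/2)$, $\sigma\in(\rho,1)$, $\beta\in(0,1)$ and the number $p$ of directions.

**Algorithm 2.1.** Choose $x_1$ and a symmetric positive definite $B_1$. For $k=1,2,\dots$, while $g_k\ne0$, do the following.

*Step 1. Directions.* Put $d_{ki}=-B_{ki}^{-1}g_k$ for $1\le i\le p$. Here $B_{k1}=B_k$ is the *main matrix*. The *trial matrices* $B_{k2},\dots,B_{kp}$ are nonsingular Broyden or modified BFGS updates of $B_{k-1}$, and equal $B_1$ when $k=1$.

*Step 2. Line searches.* For each $i$ find $\alpha_{ki}>0$ such that

$$f(x_k+\alpha_{ki}d_{ki})\le f_k+\rho\alpha_{ki}g_k^Td_{ki},\qquad g(x_k+\alpha_{ki}d_{ki})^Td_{ki}\ge\sigma g_k^Td_{ki}. \tag{2.1}$$

If $d_{ki}$ is not a descent direction and there is no such step, put $\alpha_{ki}=0$.

*Step 3. Selection.* Let $l$ minimize $f(x_k+\alpha_{ki}d_{ki})$ over $i\in I_k$. Put $x_{k+1}=x_k+\alpha_{kl}d_{kl}$ and $\hat B_k=B_{kl}$.

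*Step 4. Update.* Put

$$B_{k+1}=B_k-v_kv_k^T+w_kw_k^T,\qquad v_k=\frac{B_ks_k}{\sqrt{s_k^TB_ks_k}},\qquad w_k=\frac{z_k}{\sqrt{s_k^Tz_k}}. \tag{2.2}$$

The set $I_k$ is one of

$$I_{k1}=\{i:\ \cos(d_{ki},-g_k)\ge\beta\cos(d_{ki},B_kd_{ki})\},$$

$$I_{k2}=\{i:\ \cos(d_{k1},-g_k)\ge\beta\cos(d_{ki},B_kd_{ki})\}.$$

The four algorithms of [13] correspond to the following choices.

| | $I_k=I_{k1}$ | $I_k=I_{k2}$ |
|---|---|---|
| $z_k=y_k$ (BFGS) | Algorithm B1 | Algorithm B2 |
| $z_k=\tau_ky_k$ (modified BFGS) | Algorithm C1 | Algorithm C2 |

Steps satisfying (2.1) exist along every descent direction when $f$ is bounded below [7, Lemma 3.1]. Under Assumption 3.1 below, a run that stops has found the minimizer, so we consider only infinite runs.

The trial matrices are not used before Theorem 4.2. Until then, $d_{k2},\dots,d_{kp}$ may be any nonzero vectors.

## 3. Convergence of Algorithms B1, B2, C1 and C2

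The following assumption is in force from now on.

**Assumption 3.1.** *The set $D=\{x: f(x)\le f_1\}$ is convex, and for $x\in D$ the eigenvalues of $G(x)$ lie in a fixed interval $[m,M]$ with $m>0$.*

By Taylor's theorem, $D$ is compact, $f$ has a unique minimizer $x^*$, and on $D$

$$\frac m2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac M2\|x-x^*\|^2,\qquad \|g(x)\|^2\ge 2m\,[f(x)-f(x^*)]. \tag{3.1}$$

We need two facts about Step 3. Suppose that $x_k\in D$ and $B_k$ is positive definite. Then $d_{k1}$ is a descent direction and $1\in I_k$, so

$$f_{k+1}\le f(x_k+\alpha_{k1}d_{k1})<f_k. \tag{3.2}$$

Hence $x_{k+1}\in D$ and $s_k^Tz_k\ge\omega m\|s_k\|^2>0$. This makes $B_{k+1}$ positive definite (the proof of Lemma 3.2 exhibits its Cholesky factor), so these statements hold for all $k$. By convexity $g_k^Ts_k<0$, so $d_{kl}$ is also a descent direction. Take $i=l$ if $I_k=I_{k1}$, and $i=1$ if $I_k=I_{k2}$. In both cases $d_{ki}$ is a descent direction with

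$$f_{k+1}\le f(x_k+\alpha_{ki}d_{ki}),\qquad \cos(d_{ki},-g_k)\ge\beta\cos(s_k,B_ks_k)>0. \tag{3.3}$$

Step 3 will be used only through (3.2) and (3.3).

Now take $T(x-x^*)$ as the variable, where $T=G(x^*)^{1/2}$. Steps are multiplied by $T$, gradients by $T^{-1}$, and each matrix $B$ becomes $T^{-1}BT^{-1}$. The updates, (2.1) and (3.2) keep their form. The cosines in (3.3) change by factors of at most $\|T\|\|T^{-1}\|$, so (3.3) holds with a smaller $\beta>0$. The assumptions and conclusions of our theorems are unaffected, apart from constants. After subtracting a constant from $f$, we may therefore suppose in all lemmas and proofs that

$$x^*=0,\qquad f(0)=0,\qquad G(0)=I.$$

For a unit vector $e$ and a vector $v$ with $e^Tv>0$, define

$$h(e,v)=\|v\|^2-1-2\ln e^Tv .$$

**Lemma 3.1.** *The function $h$ satisfies*

$$\text{(a) } h(e,v)\ge\|v-e\|^2,\qquad \text{(b) } h(e,v)\ge-\ln\cos^2(e,v),\qquad \text{(c) } h(e,v)\le\Big\|v-\frac{e}{e^Tv}\Big\|^2 .$$

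*Proof.* These are the inequality $\ln t\le t-1$ at $t=e^Tv$, $t=\|v\|^2$ and $t=(e^Tv)^{-2}$, respectively. ∎

Put

$$e_k=s_k/\|s_k\|,\qquad a_k=h(e_k,v_k)\ge0,\qquad b_k=h(e_k,w_k)\ge0 .$$

For positive definite $B$, the number $\psi(B)$ is the sum of $\lambda-\ln\lambda$ over the eigenvalues of $B$. Thus $\psi(B)>0$, and an upper bound on $\psi(B)$ bounds both $\|B\|$ and $\|B^{-1}\|$. The identity of Byrd and Nocedal takes the following form.

**Lemma 3.2.** *For all $k\ge1$,*

$$\psi(B_{k+1})+\sum_{j=1}^ka_j=\psi(B_1)+\sum_{j=1}^kb_j. \tag{3.4}$$

*Proof.* In an orthonormal basis that begins with $e_k$, write $B_k=RR^T$ with $R$ lower triangular and with positive diagonal. Since $B_ke_k=R_{11}Re_k$ and $e_k^TB_ke_k=R_{11}^2$, the first column of $R$ is $v_k$. By (2.2) and $e_k^Tw_k>0$, replacing this column by $w_k$ gives the Cholesky factor of $B_{k+1}$. As

$$\psi(RR^T)=\sum_{i,j}R_{ij}^2-2\sum_i\ln R_{ii},$$

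the replacement changes $\psi$ by $b_k-a_k$. Summing gives (3.4). ∎

A similar alignment of a matrix factor with the step was used by Powell in [11] to implement the BFGS update.

The next lemma connects $a_k$ and $b_k$ with $f$. Its second part is the classical line search estimate of Wolfe [12]. Let

$$\epsilon_k=\max_{0\le t\le1}\|G(x_k+ts_k)-I\|.$$

**Lemma 3.3.** *There are constants $C>0$ and $\eta\in(0,1)$ such that, for all $k$,*

$$|\tau_k-1|\le C\epsilon_k,\qquad b_k\le C\epsilon_k^2, \tag{3.5}$$

$$f_{k+1}\le[1-\eta\exp(-a_k)]\,f_k. \tag{3.6}$$

*Proof.* Integration by parts and $\int_0^1(6t-3)\,dt=0$ give

$$\theta_k=\int_0^1(6t-3)\,s_k^T[G(x_k+ts_k)-I]s_k\,dt .$$

Hence $|\tau_k-1|\le|\theta_k|/s_k^Ty_k\le3\epsilon_k/m$. From $y_k=\int_0^1G(x_k+ts_k)s_k\,dt$ we have $\|y_k-s_k\|\le\epsilon_k\|s_k\|$ and $\|y_k\|\le M\|s_k\|$. For either choice of $z_k$, Lemma 3.1(c) now gives

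$$b_k\le\frac{\|z_k-s_k\|^2}{s_k^Tz_k}\le\frac{(1+3M/m)^2}{\omega m}\,\epsilon_k^2 .$$

Let $d=d_{ki}$ and $\alpha=\alpha_{ki}$ be as in (3.3). By (2.1), $x_k+\alpha d\in D$ and

$$(1-\sigma)|g_k^Td|\le[g(x_k+\alpha d)-g_k]^Td\le M\alpha\|d\|^2 .$$

Therefore

$$f_k-f_{k+1}\ge\rho\alpha|g_k^Td|\ge\frac{\rho(1-\sigma)}{M}\|g_k\|^2\cos^2(d,-g_k).$$

Here $\|g_k\|^2\ge2mf_k$ by (3.1). Also $\cos^2(d,-g_k)\ge\beta^2\cos^2(e_k,v_k)\ge\beta^2\exp(-a_k)$ by (3.3) and Lemma 3.1(b). So (3.6) holds with $\eta=2\rho(1-\sigma)\beta^2m/M$. ∎

**Theorem 3.4.** *Under Assumption 3.1, let $\{x_k\}$ be generated by Algorithm B1, B2, C1 or C2, with any symmetric positive definite $B_1$ and any nonzero trial directions. Then there is $r\in(0,1)$ such that*

$$f_{k+1}-f(x^*)\le r^k[f_1-f(x^*)]\qquad\text{for all }k\ge1.$$

*In particular, $x_k\to x^*$ R-linearly and $\sum_k\|x_k-x^*\|<\infty$.*

*Proof.* The $\epsilon_k$ are bounded, so (3.4) and (3.5) give a constant $c$ with $\sum_{j\le k}a_j\le ck$ for all $k\ge1$. By convexity of the exponential, $\sum_{j\le k}\exp(-a_j)\ge k\exp(-c)$. Then (3.6) yields

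$$f_{k+1}\le f_1\exp\Big(-\eta\sum_{j\le k}\exp(-a_j)\Big)\le r^kf_1,\qquad r=\exp(-\eta\exp(-c)).$$

The remaining assertions follow from (3.1). ∎

## 4. The Super-linear Convergence Property

We add two hypotheses, which are Assumption 5.1 and Restriction 5.2 of [13].

**Assumption 4.1.** *For some $L$ and all $x$ near $x^*$, $\|G(x)-G(x^*)\|\le L\|x-x^*\|$.*

**Restriction 4.1.** *Step 2 returns $\alpha_{ki}=1$ whenever this value satisfies (2.1).*

**Theorem 4.1.** *Under Assumptions 3.1 and 4.1 and Restriction 4.1, let $\{x_k\}$ be generated by Algorithm B1, B2, C1 or C2, with any symmetric positive definite $B_1$ and any nonzero trial directions. Then $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded, and*

$$\lim_{k\to\infty}\frac{\|[B_k-G(x^*)]s_k\|}{\|s_k\|}=0,\qquad \lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0 .$$

*Proof.* For large $k$ we have $\epsilon_k\le L\max\{\|x_k\|,\|x_{k+1}\|\}$, so $\sum b_k<\infty$ by (3.5) and Theorem 3.4. By (3.4), $\psi(B_k)$ is bounded and $\sum a_k<\infty$. Thus $B_k$ and $B_k^{-1}$ are bounded, and Lemma 3.1(a) gives

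$$v_k-e_k\to0,\qquad w_k-e_k\to0. \tag{4.1}$$

With $E_k=B_k-I$, it follows that

$$E_{k+1}-E_k=w_kw_k^T-v_kv_k^T\to0,\qquad E_ke_k=(e_k^Tv_k)v_k-e_k\to0. \tag{4.2}$$

The second relation is the first limit of the theorem.

We now pass from the direction $e_k$ to the error $x_k$. Since the $a_k$ are bounded, (3.6) gives $f_{k+1}\le q^2f_k$ for a fixed $q\in(0,1)$. By (3.1),

$$\|x_j\|\le\sqrt{M/m}\;q^{\,j-k}\|x_k\|\qquad(j\ge k). \tag{4.3}$$

In particular, $x_{j+1}$ and $s_j$ are $O(\|x_j\|)$. By (4.2), the vector

$$E_{j+1}x_{j+1}-E_jx_j=(E_{j+1}-E_j)x_{j+1}+E_js_j$$

therefore has norm $\delta_j\|x_j\|$ with $\delta_j\to0$. Summing over $j\ge k$ and using $E_jx_j\to0$ and (4.3), we obtain

$$\|E_kx_k\|\le\sum_{j\ge k}\delta_j\|x_j\|\le\frac{\sqrt{M/m}}{1-q}\Big(\sup_{j\ge k}\delta_j\Big)\|x_k\|=o(\|x_k\|). \tag{4.4}$$

Near the origin, $g(x)=x+o(\|x\|)$ and $f(x)=\frac12\|x\|^2+o(\|x\|^2)$. So the main direction $d=d_{k1}$ satisfies

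$$x_k+d=B_k^{-1}(E_kx_k+x_k-g_k)=o(\|x_k\|). \tag{4.5}$$

It remains to test the unit step, in the usual way (cf. [4]). By (4.5), the left sides $f(x_k+d)$ and $g(x_k+d)^Td$ in (2.1) are both $o(\|x_k\|^2)$. The right sides are

$$f_k+\rho g_k^Td=\big(\tfrac12-\rho+o(1)\big)\|x_k\|^2,\qquad \sigma g_k^Td=\big(-\sigma+o(1)\big)\|x_k\|^2 .$$

Since $\rho<1/2$ and $\sigma>0$, both conditions hold for large $k$, and then $\alpha_{k1}=1$. By (3.1) and (3.2),

$$\frac m2\|x_{k+1}\|^2\le f_{k+1}\le f(x_k+d)=o(\|x_k\|^2).\qquad∎$$

Theorems 5.3 and 5.4 of [13] also make assertions about the selected matrices $\hat B_k$. They assume Restriction 5.1 of that paper, which keeps the trial matrices positive definite and confines the Broyden parameters to a fixed bounded interval. (The safeguard displayed there for the SR1 parameter is one-sided, but the proof uses both bounds.) We need only the boundedness.

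**Theorem 4.2.** *In the setting of Theorem 4.1, let the trial directions be those of Step 1, and let the Broyden parameters used there be bounded. Then $B_{ki}-B_k\to0$ for each $i$, the sequences $\{\|\hat B_k\|\}$ and $\{\|\hat B_k^{-1}\|\}$ are bounded, and*

$$\lim_{k\to\infty}\frac{\|[\hat B_k-G(x^*)]s_k\|}{\|s_k\|}=0 .$$

*Moreover, $\|d_{ki}-d_k^N\|=o(\|d_k^N\|)$ for each $i$, where $d_k^N=-G(x_k)^{-1}g_k$ is the Newton direction.*

*Proof.* Since $z_k$ is $y_k$ or $\tau_ky_k$, comparing (1.2) with (2.2) gives

$$B_{k+1,i}-B_{k+1}=(t-1)\,w_kw_k^T+\phi\,\tilde u_k\tilde u_k^T,\qquad \tilde u_k=\sqrt{s_k^TB_ks_k}\;u_k=\frac{e_k^Tv_k}{e_k^Tw_k}\,w_k-v_k .$$

Here $t\in\{1,\tau_k,1/\tau_k\}$, and $\phi=0$ for a modified BFGS matrix. By (3.5), $\tau_k\to1$. By (4.1), $w_k$ is bounded and $\tilde u_k\to0$. As $\phi$ is bounded, $B_{ki}-B_k\to0$.

The bounds on $B_k$ and $B_k^{-1}$ therefore pass to $B_{ki}$ for large $k$, and the finitely many earlier matrices are nonsingular. The relations $E_ke_k\to0$ and (4.4) also remain true with $B_{ki}-I$ in place of $E_k$. This proves the assertions on $\hat B_k$ and, as in (4.5), gives $d_{ki}=-x_k+o(\|x_k\|)$. The Newton direction has the same expansion. ∎

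## 5. Conclusions

Theorems 3.4, 4.1 and 4.2 contain the global and superlinear convergence theorems of [13] for all four algorithms, with no added hypothesis. Both rates come from the identity (3.4) and the decrease (3.6). Under uniform convexity the numbers $a_k$ are bounded on average, which gives the linear rate. If the Hessian is also Lipschitz continuous at $x^*$, they are summable. The telescoping sum (4.4) then shows that the main direction approaches the Newton direction, which gives the superlinear rate when unit steps are tried first.

The trial directions enter the convergence proof only through (3.2) and (3.3). Under the same assumptions, line searches and selection rule, both rates therefore persist if the other processors use unmodified SR1 directions, or directions that come from no quasi-Newton formula.
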